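# The Oracle Complexity of the Mixed Error Criterion in Federated Inexact ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated inexact ADMM with mixed errors (FIAME), an agent stops its local solver once the residual is small compared with both its current step and its previous step. The method reaches a $\delta$-stationary point in $O(1/\delta)$ communication rounds. We ask how many local gradients these rounds require. We answer this for the unit dual step and small tolerances, with the test enforced on every sample path.

Every deterministic local solver can be made to run forever. A solver that deliberately adds noise to its output terminates, and the best possible cost changes order at an explicit penalty $\beta_p$. For $p\ge3$ agents with $L$-smooth losses, the cost is $\Theta(1/\delta^2)$ when $2L<\beta<\beta_p$ and $O(1/\delta)$ when $\beta>\beta_p$. The threshold $\beta_p$ increases to $\frac{3+\sqrt{17}}2L$ as $p\to\infty$. On strongly convex objectives, $O(\log(1/\delta))$ rounds suffice, but the optimal number of gradients is $\Theta(\log^2(1/\delta))$ for every $\beta>2L$. The lower bounds hold for all local solvers, already in dimension one.

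## 1. Introduction

In federated learning, $p$ agents and a server cooperate to solve

$$\min_{x\in\mathbb R^n}\ \Phi(x):=\sum_{i=1}^p f_i(x)+g(x).\tag{1}$$

Agent $i$ holds a possibly nonconvex loss $f_i$ with $L$-Lipschitz gradient. The server holds a proper closed convex function $g$. Splitting methods for (1) give each agent one proximal subproblem per round, so they need a rule for ending the local computation.

Anonymous (n.d.) introduced FIAME, an ADMM whose rule is the *mixed error criterion*

$$\|e_i^t\|^2\le\epsilon\min\{\|x_i^{t-1}-x_i^{t-2}\|^2,\ \|x_i^t-x_i^{t-1}\|^2\}.\tag{2}$$

Here $x_i^t$ is the output of agent $i$ in round $t$, and $e_i^t$ is the gradient of its subproblem at that output. No summable tolerance sequence is needed. That work bounds the number of rounds and gives linear rates under a Kurdyka–Łojasiewicz assumption. On the work inside a round, it shows only that a positive tolerance is eventually met.

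The first entry of the minimum makes this work hard to predict. An agent that barely moves in one round must solve its next subproblem very accurately, however far the server has moved. Moreover, it cannot avoid a short step, since the second entry keeps its step comparable to the exact one. We therefore ask:

*How many gradient evaluations does criterion (2) cost when the agents use the best possible local solvers?*

### 1.1. Our Contributions

Put $\theta:=1-1/p$ and

$$\beta_p:=\frac L2\Big(1+2\theta+\sqrt{1+12\theta+4\theta^2}\Big).\tag{3}$$

Thus $\beta_3\approx2.81L$, and $\beta_p$ increases to about $3.56L$. Table 1 summarizes the results.

We first give a local solver that runs gradient descent and then spends part of its tolerance on a random perturbation. It completes $T$ rounds with $O(T^2)$ gradients in expectation.

For $\beta>\beta_p$, we show that an agent can keep making very short steps only while the whole method converges geometrically. This reduces the cost to $O(1/\delta)$. For $\beta<\beta_p$, we construct a problem on which one agent almost stops in every second round while the server keeps advancing. Every solver then needs $\Omega(1/\delta^2)$ gradients. A second construction shows that linear convergence in rounds does not give linear convergence in gradients, however large $\beta$ is.

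Finally, we show that randomization is necessary. We also show that no solver with noisy gradients can guarantee even the version of (2) in expectation.

*Table 1. Worst-case cost of a $\delta$-stationary point, for $p\ge3$, unit dual step and small $\epsilon$.*

| Objective | Penalty | Rounds | Gradients, deterministic solvers | Gradients, randomized solvers |
|---|---|---|---|---|
| Nonconvex | $2L<\beta<\beta_p$ | $O(1/\delta)$ | $\infty$ | $\Theta(1/\delta^2)$ |
| Nonconvex | $\beta>\beta_p$ | $O(1/\delta)$ | $\infty$ | $O(1/\delta)$ |
| Strongly convex | $\beta>2L$ | $O(\log\frac1\delta)$ | $\infty$ | $\Theta(\log^2\frac1\delta)$ |

The analysis of Anonymous (n.d.) takes $\beta$ larger than the sum of the smoothness constants. For equal constants this implies $\beta>\beta_p$, so the last two rows apply to it. The first row concerns smaller penalties, for which the method still converges.

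### 1.2. Related Work

**Relative errors in splitting methods.** Relative criteria go back to Rockafellar (1976), and Eckstein & Yao (2018) developed them for convex ADMM. In federated learning, Tran-Dinh et al. (2021) bounded the rounds of FedDR under a relative criterion, and Song et al. (2024) proposed a residual test for ADMM. The closest count of local work is by Dai et al. (2026). They compare the residual with the distance to the server model. They obtain $O(1/\delta)$ gradients in the nonconvex case, with penalty at least $8L$, and $O(\log(1/\delta))$ in the strongly convex case. Their test does not involve the previous step, and their bounds do not cover (2).

**Penalty thresholds.** Our bound on rounds uses the augmented Lagrangian descent argument of Hong et al. (2016), as does the analysis of FIAME. Themelis & Patrinos (2020) showed that $\beta>2L$ is tight for the convergence of exact nonconvex ADMM. The threshold (3) lies strictly inside that range and concerns local work. We know of no earlier threshold of this kind.

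**Oracle complexity.** The order $1/\delta$ is optimal for smooth nonconvex first-order optimization (Carmon et al., 2020). Hiding a minimizer in nested intervals is a classical device (Nemirovski & Yudin, 1983), and Braun et al. (2017) use it for distributional lower bounds. Perturbing a point to avoid degeneracy is the idea behind smoothed analysis (Spielman & Teng, 2004). We use both devices.

## 2. Preliminaries

We fix $p\ge3$, a penalty $\beta>2L$ and the dual step $\tau=1$. In round $t\ge1$, the subproblem of agent $i$ has gradient

$$E_i^t(x):=\nabla f_i(x)+z_i^{t-1}+\beta(x-y^{t-1}).$$

The agent returns a point $x_i^t$ such that $e_i^t:=E_i^t(x_i^t)$ satisfies (2). Then

$$z_i^t=z_i^{t-1}+\beta(x_i^t-y^{t-1}),\qquad s^t=\frac1p\sum_i\Big(x_i^t+\frac{z_i^t}\beta\Big),\qquad y^t=\operatorname{Prox}_{g/(\beta p)}(s^t).$$

All agents start at $x_i^0=x^0\in\operatorname{dom}g$, with $z_i^0=-\nabla f_i(x^0)$. The same formulas define $s^0$ and $y^0$. The free input $x_i^{-1}$ is taken so far away that the first entry of (2) is inactive in round one.

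**Definition 2.1.** A *local solver* for agent $i$ queries $(f_i,\nabla f_i)$, receives the broadcasts $y^t$, and knows the parameters. It may randomize and remember everything, but it has no access to $g$. It is *valid* if, on every problem, each point it returns satisfies (2).

Let $T_\delta$ be the first $t\ge0$ with $\operatorname{dist}^2(0,\partial\Phi(y^t))\le\delta$. Let $N_\delta$ be the number of queries made by all agents in rounds $1,\dots,T_\delta$. We set $N_\delta=\infty$ if a round fails to end before such a point is found.

Let $\mathcal P(\Delta)$ be the class of problems (1), in any dimension, with $\Phi(x^0)-\inf\Phi\le\Delta$. Let $\mathcal P_\mu(\Delta)$ be the subclass in which $\Phi$ is $\mu$-strongly convex.

**Standing assumption.** Throughout, $0<\epsilon\le\epsilon_0$, where $\epsilon_0=\epsilon_0(p,L,\beta)$ is sufficiently small. Positive constants $c,C$ may depend on $p,L,\beta,\mu$, and constants in query counts may also depend on $\epsilon$. None depends on $n,\Delta,\delta$ or the round.

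**Normalization.** Dividing $f_i,g,z_i$ by $\beta$, we take $\beta=1$ in the algorithm and the proofs. The smoothness constant becomes $\ell:=L/\beta<1/2$, and $\sqrt\epsilon$ becomes $\sigma:=\sqrt\epsilon/\beta\le1/4$. Then

$$\beta>\beta_p\iff 2\theta\ell(1+\ell)<1-\ell.\tag{4}$$

For $t\ge1$ define

$$d_i^t=x_i^t-x_i^{t-1},\quad u_i^t=\nabla f_i(x_i^t)-\nabla f_i(x_i^{t-1}),\quad q_i^t=-E_i^t(x_i^{t-1}),\quad b^t=y^t-y^{t-1},$$

and set $d_i^0=e_i^0=q_i^0=0$. Omitting the index $i$ denotes the stacked vector. The updates give $z_i^t=e_i^t-\nabla f_i(x_i^t)$, and hence

$$q_i^{t+1}=y^t-x_i^t-e_i^t,\qquad x_i^t+\nabla f_i(x_i^t)=y^{t-1}+\nabla f_i(x_i^{t-1})+e_i^t-e_i^{t-1}.\tag{5}$$

Together with firm nonexpansiveness of the proximal map, this yields, for $t\ge1$,

$$\begin{gathered}
d_i^t+u_i^t=q_i^t+e_i^t,\qquad q_i^{t+1}=b^t+u_i^t-2e_i^t+e_i^{t-1},\\
\|u_i^t\|\le\ell\|d_i^t\|,\qquad \|e_i^t\|\le\sigma\|d_i^t\|,\\
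\|b^t\|^2\le\langle b^t,s^t-s^{t-1}\rangle,\qquad s^t-s^{t-1}=\frac1p\sum_i(d_i^t-u_i^t+e_i^t-e_i^{t-1}).
\end{gathered}\tag{6}$$

In particular, with $S_t:=\|q^t\|+\|q^{t-1}\|$,

$$\tfrac12\|q_i^t\|\le\|d_i^t\|\le4\|q_i^t\|,\qquad S_{t+1}\le CS_t.\tag{7}$$

## 3. A Randomized Local Solver for the Mixed Error Criterion

Fix an agent $i$. Write $\rho_t:=\|q_i^t\|$ for its initial residual in round $t$. Set $m_1:=\rho_1$ and $m_t:=\min\{\rho_t,\rho_{t-1}\}$ for $t\ge2$. By (7), criterion (2) demands a residual of order $\sigma m_t$. The following solver uses part of this allowance to keep the next initial residual away from zero.

**Algorithm 1** Perturbed local gradient descent (agent $i$, round $t$)

1. Compute $\rho_t$. Set $h_t=\sigma m_t/5$ and $x=x_i^{t-1}$.
2. While $\|E_i^t(x)\|>h_t$, replace $x$ by $x-E_i^t(x)$.
3. Draw $\xi$ uniformly from the unit ball, independently of all other draws. Return $x_i^t=x+h_t\xi$.

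If $y^0=x^0$, then $x^0$ is stationary and $N_\delta=0$, so we exclude this case. Let $\mathcal F_t$ be generated by the draws in the first $t$ rounds. Then $\rho_t,m_t,h_t,S_t$ are $\mathcal F_{t-1}$-measurable. The next proposition is proved in Appendix A.

**Proposition 3.1.** *Suppose all agents use Algorithm 1. Almost surely, every round ends and (2) holds. Agent $i$ makes at most $2+\log_2(\rho_t/h_t)$ queries in round $t$. Moreover,*

$$\mathbb P(\rho_{t+1}\le vh_t\mid\mathcal F_{t-1})\le4v\qquad(v>0).\tag{8}$$

## 4. Complexity Analysis of Algorithm 1

We first bound the number of rounds over the whole range $\beta>2L$. The proofs for this section are in Appendix B.

**Proposition 4.1.** *On $\mathcal P(\Delta)$, every run with $\|e_i^t\|\le\sigma\|d_i^t\|$ for all $i,t$ satisfies*

$$\sum_{t\ge1}S_t^2\le C\Delta,\qquad \operatorname{dist}(0,\partial\Phi(y^{t-1}))\le CS_t.\tag{9}$$

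*Hence $T_\delta\le C\Delta/\delta$. On $\mathcal P_\mu(\Delta)$, one has $T_\delta\le C\log(2+\Delta/\delta)$.*

Combining this with (8) gives our first bound on the local work.

**Theorem 4.2.** *With Algorithm 1,*

- *(i) $\mathbb EN_\delta\le C(\Delta/\delta)^2$ on $\mathcal P(\Delta)$;*
- *(ii) $\mathbb EN_\delta\le C\log^2(2+\Delta/\delta)$ on $\mathcal P_\mu(\Delta)$.*

### 4.1. Complexity above the Critical Penalty

A round is expensive for an agent only if $m_t$ is much smaller than $S_t$. Above $\beta_p$, a long succession of such rounds forces rapid progress.

**Proposition 4.3.** *Let $\beta>\beta_p$. There are $\kappa\in(0,p^{-1/2})$ and $\lambda\in(0,1)$ with the following property. If one agent has $m_k\le\kappa S_k$ for all $k\in[t,t']$, then $S_{t'}\le C\lambda^{t'-t}S_t$.*

The expensive rounds can therefore be charged to the sum in (9).

**Theorem 4.4.** *If $\beta>\beta_p$, Algorithm 1 gives $\mathbb EN_\delta\le C\Delta/\delta$ on $\mathcal P(\Delta)$.*

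## 5. Lower Bounds for All Local Solvers

The next theorem shows that both bounds of Theorem 4.2 are attained and that the threshold in Theorem 4.4 is exact. The proofs for this section are in Appendix C. In all the examples, $n=1$ and the functions $f_i,g$ are bounded below.

**Theorem 5.1.** *There are $c,\mu_0>0$ such that the following hold for all sufficiently large $\Delta/\delta$ and every choice of valid, possibly randomized, local solvers.*

- *(i) If $2L<\beta<\beta_p$, some problem in $\mathcal P(\Delta)$ has $\mathbb EN_\delta\ge c(\Delta/\delta)^2$.*
- *(ii) For every $\beta>2L$, some problem in $\mathcal P_{\mu_0}(\Delta)$ has $\mathbb EN_\delta\ge c\log^2(\Delta/\delta)$.*

*Remark 5.2.* Both losses are caused by the first entry of (2). If that entry is deleted, one can use Algorithm 1 with $h_t=\sigma\rho_t/5$ and no perturbation, at a bounded cost per round. Proposition 4.1 still applies. The two costs then become $O(\Delta/\delta)$ and $O(\log(2+\Delta/\delta))$ for all $\beta>2L$.

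### 5.1. Deterministic Solvers and Noisy Gradients

The randomization in Algorithm 1 cannot be removed.

**Theorem 5.3.** *For all sufficiently large $\Delta/\delta$ and every choice of valid deterministic local solvers, some problem in $\mathcal P_{\mu_0}(\Delta)$ with $C^\infty$ losses has $N_\delta=\infty$. On this problem, round three is never completed.*

Anonymous (n.d.) also states (2) in conditional expectation, and shows that stochastic gradient descent meets it after some number of steps. That number depends on the unknown solution. No stopping rule can supply it.

**Proposition 5.4.** *Consider one subproblem with $x_i^{t-1}=y^{t-1}=z_i^{t-1}=0$ and $f_i(x)=\frac\ell2(x-a)^2$, where $a\ne0$ is unknown. Suppose each query returns $f_i'(x)$ plus independent standard Gaussian noise. No almost surely terminating solver satisfies $\mathbb E|e_i^t|^2\le\sigma^2\mathbb E|d_i^t|^2$ for all $a\neq0$.*

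## 6. Conclusion

Comparing an agent's residual with its previous step leaves the bounds on communication intact, but it can square the local work. On nonconvex problems this happens below the penalty $\beta_p$ and is avoidable above it. On strongly convex problems it happens for every penalty $\beta>2L$.

We have not treated $\tau\ne1$ or $p=2$, and at $\beta=\beta_p$ we have only the quadratic upper bound for nonconvex problems. Theorem 5.1 concerns the pathwise criterion (2). With exact gradients, our upper bounds also apply to its weaker version in expectation.

## References

Anonymous. Federated inexact alternating direction method of multipliers with mixed error criteria for federated learning. Manuscript submitted to ICML, n.d.

Bahadur, R. R. and Savage, L. J. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 27, 1956.

Braun, G., Guzmán, C., and Pokutta, S. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 63, 2017.

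Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 184, 2020.

Combettes, P. L. and Pesquet, J.-C. Proximal thresholding algorithm for minimization over orthonormal bases. *SIAM J. Optim.*, 18, 2007.

Dai, S., Pan, J., and Yan, M. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.

Eckstein, J. and Yao, W. Relative-error approximate versions of Douglas–Rachford splitting and special cases of the ADMM. *Math. Program.*, 170, 2018.

Hong, M., Luo, Z.-Q., and Razaviyayn, M. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.*, 26, 2016.

Nemirovski, A. S. and Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Rockafellar, R. T. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14, 1976.

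Song, Y., Wang, Z., and Zuazua, E. FedADMM-InSa: An inexact and self-adaptive ADMM for federated learning. arXiv:2402.13989, 2024.

Spielman, D. A. and Teng, S.-H. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 51, 2004.

Themelis, A. and Patrinos, P. Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results. *SIAM J. Optim.*, 30, 2020.

Tran-Dinh, Q., Pham, N. H., Phan, D. T., and Nguyen, L. M. FedDR: Randomized Douglas–Rachford splitting algorithms for nonconvex federated composite optimization. In *NeurIPS*, 2021.

## A. Proofs of results in Section 3

### A.1. Proof of Proposition 3.1

We have $\rho_1=\|y^0-x^0\|>0$. Suppose inductively that $h_t>0$ for every agent.

A step $x^+=x-E_i^t(x)$ gives $E_i^t(x^+)=\nabla f_i(x^+)-\nabla f_i(x)$. It therefore multiplies the residual norm by at most $\ell<1/2$, which proves the query bound.

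Since $E_i^t$ is $\frac32$-Lipschitz,

$$\|e_i^t\|\le\tfrac52h_t=\tfrac\sigma2m_t,\qquad \|d_i^t\|\ge\tfrac23(\rho_t-\|e_i^t\|)\ge\tfrac12\rho_t.$$

The second inequality also holds in round $t-1$ when $t\ge2$. Thus (2) follows.

For (8), condition on $\mathcal F_{t-1}$ and on the other agents' draws in round $t$. If agent $i$ returns $x$, then $s^t=w+2x/p$ for a fixed vector $w$. By (5),

$$-q_i^{t+1}=x+E_i^t(x)-\operatorname{Prox}_{g/p}(w+2x/p).$$

This map of $x$ is strongly monotone with modulus at least $2-\ell-2/p\ge1/2$. So the set on which its norm is at most $vh_t$ has diameter at most $4vh_t$. The output is uniform on a ball of radius $h_t$, and it lies in this set with probability at most $\min\{1,(4v)^n\}\le4v$.

In particular, $\rho_{t+1}>0$ almost surely, which completes the induction. ∎

## B. Proofs of results in Section 4

### B.1. Proof of Proposition 4.1

Let

$$\mathcal L_t=g(y^t)+\sum_i\Big(f_i(x_i^t)+\langle z_i^t,x_i^t-y^t\rangle+\tfrac12\|x_i^t-y^t\|^2\Big).$$

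The subproblems are $(1-\ell)$-strongly convex, so the $x$-update changes the augmented Lagrangian by at most $\langle e^t,d^t\rangle-\frac{1-\ell}2\|d^t\|^2$. The $z$-update increases it by

$$\|e^t-e^{t-1}-u^t\|^2\le\ell^2\|d^t\|^2+C\sigma(\|d^t\|^2+\|d^{t-1}\|^2).$$

The $y$-update does not increase it.

Put $3c_0=\frac{1-\ell}2-\ell^2>0$ and $H_t=\mathcal L_t+c_0\|d^t\|^2$. For small $\sigma$, these estimates and (7) give

$$H_{t-1}-H_t\ge(2c_0-C\sigma)\|d^t\|^2+(c_0-C\sigma)\|d^{t-1}\|^2\ge cS_t^2.\tag{10}$$

Write $w_i=y^t-x_i^t=q_i^{t+1}+e_i^t$. Smoothness and $z_i^t=e_i^t-\nabla f_i(x_i^t)$ imply

$$\big|\mathcal L_t-\Phi(y^t)-\tfrac12\|w\|^2+\langle e^t,w\rangle\big|\le\tfrac\ell2\|w\|^2.$$

Hence $\mathcal L_t\ge\Phi(y^t)-\|e^t\|^2$, and for $\sigma^2\le c_0$,

$$\Phi(y^t)\le H_t\le\Phi(y^t)+CS_{t+1}^2.\tag{11}$$

Also $H_0\le\Phi(x^0)$, because $y^0$ minimizes the augmented Lagrangian in $y$. Summing (10) proves the first part of (9).

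Since $p(s^t-y^t)\in\partial g(y^t)$,

$$\sum_i\big(\nabla f_i(y^t)-\nabla f_i(x_i^t)-q_i^{t+1}\big)=p(s^t-y^t)+\sum_i\nabla f_i(y^t)\in\partial\Phi(y^t).\tag{12}$$

This gives the second part of (9). Thus $S_t^2\ge c\delta$ for $1\le t\le T_\delta$, and $T_\delta\le C\Delta/\delta$.

If $\Phi$ is $\mu$-strongly convex, then $\Phi(y)-\inf\Phi\le\operatorname{dist}^2(0,\partial\Phi(y))/(2\mu)$. By (9)–(11),

$$H_t-\inf\Phi\le CS_{t+1}^2\le C'(H_t-H_{t+1}).$$

So $H_t-\inf\Phi$ and $S_{t+1}^2$ are at most $C\Delta\lambda^t$ for some $\lambda<1$. This gives the logarithmic bound. ∎

### B.2. Proof of Theorem 4.2

Fix an agent and put $\Lambda_t=\log(S_t/m_t)\ge0$. Its cost in round $t$ is at most $C(1+\Lambda_t)$, and $\Lambda_1=\log\sqrt p$.

For $t\ge2$, let $J_t=(\Lambda_t-\Lambda_{t-1})^+$. Since $m_t\ge\min\{\rho_t,m_{t-1}\}$, (7) gives $J_t\le C+\log^+(m_{t-1}/\rho_t)$. By (8),

$$\mathbb P\big(\log(m_{t-1}/\rho_t)\ge v\mid\mathcal F_{t-2}\big)\le20e^{-v}/\sigma.$$

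Integrating over $v$ yields

$$\mathbb E(J_t\mid\mathcal F_{t-2})\le C.\tag{13}$$

Hence $\mathbb E\Lambda_t\le Ct$, and the first $T$ rounds cost at most $CT^2$ in expectation. Both claims follow from the deterministic bounds on $T_\delta$ in Proposition 4.1. ∎

### B.3. Proof of Proposition 4.3

Let the agent be number 1, and put $\alpha=\ell/(1-\ell)<1$.

**Step 1: the error-free relations.** Consider any vectors satisfying (6) with $e=0$. Call $k$ *idle* if $q_1^k=0$. In that case $d_1^k=u_1^k=0$.

For a family $v=(v_j)_{j\ge2}$, write $\|v\|_*^2=\frac1{p-1}\sum_{j\ge2}\|v_j\|^2$, with the corresponding inner product. A single vector is viewed as a constant family. The inequality $\|u_j^k\|\le\ell\|q_j^k-u_j^k\|$ implies

$$\|u_j^k\|\le\alpha\|q_j^k\|,\qquad\|(1-\ell^2)u_j^k+\ell^2q_j^k\|\le\ell\|q_j^k\|.\tag{14}$$

If $k$ and $k+1$ are idle, then $b^k=0$, so $\|q^{k+1}\|_*\le\alpha\|q^k\|_*$.

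Now suppose $k$ and $k+2$ are idle. If $q^k=0$, then $q^{k+2}=0$. Otherwise, scale so that $\|q^k\|_*=1$. We have

$$q_1^{k+1}=b^k,\qquad q_j^{k+1}=b^k+u_j^k,\qquad q_j^{k+2}=u_j^{k+1}-u_1^{k+1}.$$

Apply (14) in round $k+1$ to agents $j$ and $1$. With $B=\|b^k\|$, we obtain

$$(1-\ell^2)\|q^{k+2}\|_*\le\ell\big(B+\|b^k+u^k\|_*\big)+\ell^2\alpha.\tag{15}$$

The last line of (6) reads $B^2\le\theta\langle b^k,q^k-2u^k\rangle_*$. It implies

$$B\le\bar B:=\theta(1+2\alpha),\qquad 2\langle b^k,u^k\rangle_*\le B-B^2/\theta.$$

Therefore

$$\|b^k+u^k\|_*^2\le P(B):=B-\frac{B^2}{p-1}+\alpha^2.$$

Direct calculation gives $P(\bar B)=(\bar B-\alpha)^2$ and $\bar B>\alpha$. Since $p\ge3$ and $\alpha<1$, it also gives

$$2(\bar B-\alpha)+P'(\bar B)=2(1-2/p)(1+2\alpha)+1-2\alpha\ge0.$$

By concavity of $P$,

$$P(B)\le(\bar B-\alpha)^2+2(\bar B-\alpha)(\bar B-B)\le(2\bar B-\alpha-B)^2.$$

Substituting into (15) and using $\alpha(1-\ell)=\ell$, we find

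$$\|q^{k+2}\|_*\le\Gamma\|q^k\|_*,\qquad\Gamma:=\frac{2\ell\bar B-\ell^2}{1-\ell^2}.$$

Now $\Gamma<1$ is equivalent to $2\ell\bar B<1$, which is (4).

Suppose one of every two consecutive indices in $[t,t+M]$ is idle. Successive idle indices then differ by one or two, and $\|q^k\|_*$ contracts by $\max\{\alpha,\Gamma\}<1$ from each to the next. Also $\|q^{k+1}\|\le C\|q^k\|$ at every index. We may therefore fix $M=M(p,\ell)$ such that every such system has $S_{t+M}\le S_t/4$.

**Step 2: small errors.** We claim that, for sufficiently small $\sigma$ and $\kappa$, the inequalities $m_k\le\kappa S_k$ on $[t,t+M]$ imply $S_{t+M}\le S_t/2$. Note that $t\ge2$ when $\kappa<p^{-1/2}$.

Suppose not, and take counterexamples with $\sigma,\kappa\to0$, scaled so that $S_t=1$. The vectors $q,d,u,e,b$ occurring in this window are bounded, by (6) and (7). Their number depends only on $p$ and $M$. After applying linear isometries, they all lie in one fixed Euclidean space, so a subsequence converges.

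The limit satisfies (6) with $e=0$, and one of every two consecutive indices is idle. It also has $S_t=1$ and $S_{t+M}\ge1/2$. This contradicts Step 1.

Apply the claim to successive windows, and use (7) on the remaining indices. The proposition follows with $\lambda=2^{-1/M}$. ∎

### B.4. Proof of Theorem 4.4

Fix an agent, and call round $t$ *stalled* if $m_t\le\kappa S_t$. Round one is not stalled. Going back from $t$ to the last round that was not stalled gives

$$\Lambda_t\le\log(1/\kappa)+\sum_{k=2}^tJ_k\,\mathbf 1\{\text{rounds }k,\dots,t\text{ are all stalled}\}.$$

For fixed $k$, suppose the indicator equals one for exactly $j\ge1$ values of $t\le T_\delta$. The last of these values is $k+j-1$. By (9), (7) and Proposition 4.3,

$$c\delta\le S_{k+j-1}^2\le C\lambda^{2j}S_{k-1}^2.$$

Since $j\lambda^{2j}$ is bounded, $j\le CS_{k-1}^2/\delta$. Thus, on every sample path,

$$\sum_{t=1}^{T_\delta}(1+\Lambda_t)\le CT_\delta+\frac C\delta\sum_{k\ge2}J_kS_{k-1}^2.$$

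The variable $S_{k-1}$ is $\mathcal F_{k-2}$-measurable. By (13) and Proposition 4.1, the right side has expectation at most $C\Delta/\delta$. Summing over the agents completes the proof. ∎

## C. Proofs of results in Section 5

We use two facts throughout.

First, a map $\varphi:\mathbb R\to\mathbb R$ is the proximal map of a proper closed convex function if and only if it is nondecreasing and 1-Lipschitz (Combettes & Pesquet, 2007). We specify $g$ through $\varphi=\operatorname{Prox}_{g/p}$, so that $\partial g(y)=p(\varphi^{-1}(y)-y)$.

Second, replacing each function $f$ by $R^2f(\cdot/R)$ preserves smoothness, strong convexity and criterion (2). It multiplies iterates and subgradients by $R$, and objective gaps by $R^2$.

### C.1. Two lemmas

The first lemma hides the solutions of a sequence of subproblems.

**Lemma C.1.** *Let $f_0'$ be affine with slope $-\nu\in(-\frac12,0)$ on disjoint intervals $I_k=(\bar a_k-r_k,\bar a_k+r_k)$, where $r_k\le1$. Put $c_k=\bar a_k+f_0'(\bar a_k)$. For every $\nu'>0$, there is a random function $f$ with the following properties.*

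- *(i) The function $f-f_0$ vanishes outside $\bigcup_kI_k$ and has a $\nu'$-Lipschitz derivative. Each $I_k$ contains a point $a_k$ with $a_k+f'(a_k)=c_k$.*
- *(ii) Suppose an algorithm queries $(f,f')$ and outputs $\hat a_1,\dots,\hat a_K$ in order, and is told $f|_{I_k}$ and $a_k$ after it outputs $\hat a_k$. If $|\hat a_k-a_k|\le Ar_k\lambda^k$ for all $k$ almost surely, where $\lambda<1$, then its expected number of queries is at least $cK^2-CK$. Here $c,C$ depend only on $\nu',A,\lambda$.*

*Proof.* Take a smooth $\psi$ supported in $[-1,1]$ with $\psi(v)=v$ on $[-\frac12,\frac12]$. Put $\gamma=\min\{1/8,\nu'/\|\psi''\|_\infty\}$.

Within $I_k$, set $w_0=\bar a_k$ and $R_j=r_k\gamma^j$. For $j\ge0$, draw an independent uniform sign $\chi_j$, add to the function the term

$$-\chi_j(1-\nu)\gamma R_j^2\,\psi\big((x-w_j)/R_j\big),$$

and set $w_{j+1}=w_j+\chi_j\gamma R_j$. Use independent signs for different $k$.

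Let $W_j=(w_j-R_j,w_j+R_j)$. The two possible intervals $W_{j+1}$ are disjoint and lie in the middle half of $W_j$, where the $j$th term is affine. The second derivatives of the added terms therefore have disjoint supports. This proves the Lipschitz bound.

After the first $j$ terms are added, $x+f'(x)$ is affine on $W_j$ with slope $1-\nu$ and value $c_k$ at $w_j$. The derivatives converge uniformly, so $a_k=\lim_jw_j$ satisfies (i). Moreover, $|a_k-w_j|\le R_j/2$.

For (ii), treat each output as one more query. When $x\in I_k$ is queried, reveal every sign $\chi_j$ of that interval for which $x\in W_j$. These signs determine $f(x)$ and $f'(x)$.

Suppose $m$ signs of this interval are already known. Revealing more than $j$ new signs requires $x\in W_{m+j}$, which has conditional probability at most $2^{-j}$. Each query therefore reveals at most two new signs in conditional expectation. Disclosing a finished interval gives no information about the others.

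The accuracy assumption puts $\hat a_k$ in $W_j$ whenever $A\lambda^k<\gamma^j/2$. So at least $ck-C$ signs of $I_k$ are revealed before that interval is disclosed. If $N$ is the number of queries, then $2(\mathbb EN+K)\ge\sum_{k\le K}(ck-C)$. ∎

The second lemma shows how (2) forces this accuracy. Give agent 1 the loss $f_1=f$, put $a_0=x^0$, and consider the broadcasts

$$y^{2k-2}=c_k-f_1'(a_{k-1}),\qquad y^{2k-1}=a_k\qquad(k\ge1).\tag{16}$$

We will always have $x^0\notin\bigcup_kI_k$. So the broadcasts received before $x_1^{2k-1}$ is returned depend only on $I_1,\dots,I_{k-1}$, as Lemma C.1(ii) requires.

**Lemma C.2.** *Let $f_1'$ be $\ell'$-Lipschitz with $\ell'\le\ell$. Put $\zeta_t=|x_1^t-a_{\lceil t/2\rceil}|$. As long as the broadcasts received follow (16), every valid solver satisfies $\zeta_1,\zeta_2\le C\sigma|a_1-a_0|$, with $C$ absolute, and*

$$\zeta_t\le\frac{\ell'+4\sigma}{1-\ell'-4\sigma}\max\{\zeta_{t-1},\zeta_{t-2},\zeta_{t-3}\}\qquad(t\ge3).$$

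*Proof.* The sequence $a_{\lceil t/2\rceil}$ solves the second relation of (5) with zero errors. Subtracting gives

$$(1-\ell')\zeta_t\le\ell'\zeta_{t-1}+|e_1^t|+|e_1^{t-1}|.$$

We have $\zeta_0=0$, $|e_1^1|\le\sigma(|a_1-a_0|+\zeta_1)$ and $|e_1^2|\le\sigma(\zeta_1+\zeta_2)$. This proves the first claim.

For even $j\ge2$, we have $|d_1^j|\le\zeta_j+\zeta_{j-1}$. From round two on, one of the two steps in (2) has such an index. Hence, for $t\ge3$,

$$|e_1^t|+|e_1^{t-1}|\le4\sigma\max_{t-3\le j\le t}\zeta_j.$$

Rearranging proves the second claim. ∎

### C.2. Proof of Theorem 5.1(i)

**Step 1: a reference run.** Let $\ell_p=L/\beta_p$, so that $\frac14<\ell_p<\ell$. Choose $\nu\in(\ell_p,\ell)$ close to $\ell_p$, and put $\alpha=\nu/(1-\nu)$.

Start from $x^0=0$, $f_i'(0)=0$, $s^0=0$ and $y^0=1$. Prescribe zero errors and the following increments.

| Round $t$ | $(d_1^t,u_1^t)$ | $(d_j^t,u_j^t)$ for $j\ge2$ | $b^t$ | $s^t-s^{t-1}$ |
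|---|---|---|---|---|
| odd | $(1+\alpha,-\alpha)$ | $(1-2\nu)(1+\alpha,\ \alpha)$ | $\alpha$ | $(1+2\alpha)/p+\theta(1-2\nu)$ |
| even | $(0,0)$ | $2\alpha(1,-\nu)$ | $1$ | $2\theta\alpha(1+\nu)$ |

In round one only, increase $d_j^1$ by $2\alpha\nu$ for $j\ge2$, which also increases $s^1-s^0$. Direct substitution shows that $d_i^1+u_i^1=1=q_i^1$ and $d_i^{t+1}+u_i^{t+1}=b^t+u_i^t$ for all $i$. So the agents' equations hold. We mark the quantities of this run with bars.

The sum of the two entries in the last column is

$$1+\alpha+\alpha\big(1/p+\theta(4\nu-1)\big)>1+\alpha.$$

The even entry equals $1$ at $\nu=\ell_p$ and increases with $\nu$. Hence, for $\nu$ slightly above $\ell_p$ and all sufficiently small $\eta>0$,

$$\bar s^t-\bar s^{t-1}\ge\bar b^t+4\eta\qquad(t\ge1).\tag{17}$$

Fix a large integer $K$. For $j\ge2$, the steps are positive and $|\bar u_j^t|\le\nu\bar d_j^t$. Linear interpolation of the first $2K+2$ rounds therefore defines a $\nu$-Lipschitz derivative $f_j'$. For agent 1, take $f_0'(x)=-\nu x$ on $[0,(K+1)(1+\alpha)]$. Extend all these derivatives by zero on the left. On the right, let them return to zero with slope of modulus $\nu$. The resulting losses are bounded.

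**Step 2: the random problem.** Apply Lemma C.1 for $k=1,\dots,K$, with $\bar a_k=k(1+\alpha)$, $\nu'=\ell-\nu$, and a common radius $r<\min\{\eta,\alpha/2\}$. Let $f_1$ be the resulting function.

Here $c_k=k$, so (16) prescribes $y^{2k-1}=a_k$ and $y^{2k}=a_k+1$. These values are within $r$ of the reference values.

For $0\le t\le2K$, let $\varphi$ equal the prescribed $y^t$ on $[\bar s^t-\eta,\bar s^t+\eta]$. Interpolate linearly between these intervals. Extend $\varphi$ with slope one on the left and as a constant on the right. By (17), $\varphi$ is nondecreasing and 1-Lipschitz, so it defines $g$. The domain of $g$ is $(-\infty,y^{2K}]$, and $g'=-p(1+\eta)$ on $(-\infty,1)$. Thus $g$ is bounded below.

**Step 3: valid solvers cannot change the broadcasts.** Suppose $y^0,\dots,y^{t-1}$ have their prescribed values. For $j\ge2$, let $Z=\max_{k\le t}|x_j^k-\bar x_j^k|$. The reference steps are at most $2$, so $|e_j^k|\le\sigma(2+2Z)$. Subtracting the reference version of (5) gives

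$$(1-2\ell-4\sigma)Z\le r+4\sigma.$$

For agent 1, Lemma C.2 gives $\zeta_t\le C\sigma\lambda^t$ with $\lambda<1$, provided $\sigma$ is small. Also $a_k-f_1'(a_k)=2a_k-k$ is within $2r$ of its reference value. Since $s^t=\frac1p\sum_i(x_i^t-f_i'(x_i^t)+e_i^t)$, we conclude that

$$|s^t-\bar s^t|\le C(r+\sigma),$$

with $C$ independent of $t$ and $K$. Choose $r$ and $\epsilon_0$ so that this is at most $\eta$. Then $y^t$ also has its prescribed value.

By induction, (16) holds through round $2K$. Lemma C.1(ii), with $\hat a_k=x_1^{2k-1}$, shows that these rounds cost at least $cK^2-CK$ queries on average over the random problem. The same bound therefore holds for some fixed problem in the family.

**Step 4: these rounds are needed.** In the reference run, $\bar y^t-\bar x_i^t=\bar q_i^{t+1}\ge0$. The sum $\sum_i\bar q_i^{t+1}$ lies between two positive constants. Hence the expression in (12), evaluated on that run, lies in $[-C,-c]$.

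For $t<2K$, every element of $\partial\Phi(y^t)$ differs from this value by at most $C(\eta+r)$. Choosing $\eta$ small in Step 1 ensures $\operatorname{dist}(0,\partial\Phi(y^t))\ge c$ for all $t<2K$.

The same estimate bounds the left derivative of $\Phi$ at every $y^t$, including $y^{2K}$. These points are at most $2$ apart, and $\Phi+p\ell x^2/2$ is convex. So $|\Phi'|\le C$ almost everywhere on $[0,y^{2K}]$. Since $\Phi$ decreases on $(-\infty,0]$, we obtain $\Phi(0)-\inf\Phi\le CK$.

Rescale with $R^2=\Delta/(CK)$. The problem now belongs to $\mathcal P(\Delta)$, and its first $2K$ broadcasts have squared stationarity measure at least $c\Delta/K$. Taking $K=\lfloor c'\Delta/\delta\rfloor$ with $c'$ small gives $T_\delta\ge2K$. Step 3 now proves the claim. ∎

### C.3. Proof of Theorem 5.1(ii)

Fix a sufficiently small $\omega\le\ell/4$, and assume $\sigma\le\omega^4$. The constants in $O(\cdot)$ below are absolute.

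**The problem.** Take $x^0=1$ and $f_j(x)=2\omega x^2$ for $j\ge2$. Let

$$f_0'(x)=-\omega^4\max\{0,\min\{x,4-x\}\}.$$

Obtain $f_1$ from Lemma C.1 with $\bar a_k=\omega^k$, $r_k=\omega^{k+1}$ and $\nu'=\omega^4$, for all $k\ge1$. Then $f_1'$ is $2\omega^4$-Lipschitz and nonincreasing on $[0,2]$, and $f_1'(0)=0$.

Both values in (16) equal $(1+O(\omega))\omega^k$, and

$$y^{2k-2}-y^{2k-1}=f_1'(a_k)-f_1'(a_{k-1})\ge0.$$

Define

$$\varphi=y^{2k}\ \text{ on }[\tfrac12\omega^k,\tfrac32\omega^k]\quad(k\ge0),\qquad \varphi=y^{2k-1}\ \text{ on }[3\omega^k,6\omega^k]\quad(k\ge1).$$

Interpolate linearly, set $\varphi=0$ on $(-\infty,0]$, and use slope one on $[\frac32,\infty)$. The rise over $[\frac32\omega^k,3\omega^k]$ is $(1+O(\omega))\omega^k$. The rise over $[6\omega^{k+1},\frac12\omega^k]$ is nonnegative and $O(\omega^{k+2})$. So $\varphi$ is nondecreasing and 1-Lipschitz.

The resulting $g$ is minimized at $0$, and $g(1)-g(0)\le3p/2$. Thus $\Phi$ is $\omega$-strongly convex, has minimizer $0$, and has initial gap at most $C$. We take $\mu_0=\omega$ in the normalized units.

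**The broadcasts.** As long as (16) holds, Lemma C.2 gives $\zeta_1,\zeta_2\le\omega^3$ and a contraction factor at most $\omega^3$. Hence $\zeta_t\le\omega^{t+1}$.

For $j\ge2$, relation (5) reads

$$(1+4\omega)x_j^t=y^{t-1}+4\omega x_j^{t-1}+e_j^t-e_j^{t-1},\qquad |e_j^t|\le\omega^4(|x_j^t|+|x_j^{t-1}|).$$

Starting from $x_j^0=1$, induction gives

$$x_j^{2k-1}=(5+O(\omega))\omega^k,\qquad x_j^{2k}=(1+O(\omega))\omega^k.$$

The constants do not accumulate, because the second estimate uses only $|x_j^{2k-1}|\le6\omega^k$ and $|x_j^{2k-2}|\le2\omega^{k-1}$. It follows that

$$s^{2k-1}=(1+4\theta+O(\omega))\omega^k,\qquad s^{2k}=(1+O(\omega))\omega^k.$$

Each of these lies in the interval on which $\varphi$ takes the next prescribed value. By induction, (16) holds in every round.

**The cost.** We have $|x_1^{2k-1}-a_k|\le\omega^{2k}=r_k\omega^{k-1}$. By Lemma C.1(ii), the first $2K$ rounds cost at least $cK^2-CK$ in expectation on some problem in the family.

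Strong convexity gives $\operatorname{dist}(0,\partial\Phi(y^t))\ge\omega y^t\ge\omega^{t/2+3}$. After rescaling with $R^2=\Delta/C$, we therefore have $T_\delta\ge2K$ for $K=\lfloor c\log(\Delta/\delta)\rfloor$. ∎

### C.4. Proof of Theorem 5.3

Take $x^0=0$ and $f_j=0$ for $j\ge2$. For small $\nu>0$, choose a smooth compactly supported $f_1$ that equals $-\nu x^2/2$ on $[-4,4]$ and satisfies $|f_1''|\le\ell/2$. Put $\alpha=\nu/(1-\nu)$. We construct $\varphi$ as the run proceeds, starting from $\varphi(0)=1$. If a solver fails to return in round one or two, completing $\varphi$ with slope $\alpha$ already gives $N_\delta=\infty$. So assume both rounds end.

**Rounds one and two.** By (5), round one gives $x_1^1=1+\alpha+O(\sigma)$ and $s^1=1+2\alpha/p+O(\sigma)$. Choose $\lambda$ so that $1+\lambda s^1=x_1^1+e_1^1$. For small $\nu$ and $\sigma$,

$$\lambda=\frac{\alpha}{1+2\alpha/p}+O(\sigma)\in(\alpha/2,1/2).$$

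Set $\varphi(s)=1+\lambda s$ for $s\le s^1$. Then $q_1^2=0$ by (5), so $d_1^2=0$ by (7). Criterion (2) now requires $E_1^3(x_1^3)=0$ exactly.

Round two gives $s^2=s^1+\theta\alpha+O(\sigma)>s^1$. Extend $\varphi$ beyond $s^1$ with a slope $\lambda'\in[\lambda/2,\lambda]$. The zero of $E_1^3$ is strictly increasing in $\lambda'$. We can therefore choose $\lambda'$ so that this zero differs from $x^0$ and from the finitely many points that agent 1 has queried or returned.

The function $g$ is $p$-strongly convex, and the initial gap is at most $C$. Up to $O(\sigma)$, the values of $\Phi'/p$ at $y^0,y^1,y^2$ are

$$-1-\nu/p,\qquad-\theta\alpha,\qquad-\lambda'\theta\alpha(1+\nu/p).$$

All three are bounded away from zero when $\sigma$ is small.

**Round three.** Whenever agent 1 is about to query or return the current zero of $E_1^3$, add to $f_1$ a smooth bump with nonzero derivative at that point. Choose its support to exclude all earlier points. This is possible because none of them is a zero. Give the $k$th bump $C^{k+1}$ norm at most $2^{-k}\eta$, where $\eta$ is small enough to preserve $\ell$-smoothness and the three bounds above.

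The bumps sum to a bounded $C^\infty$ function. The final loss agrees with every answer given, and no point queried or returned is a zero of $E_1^3$. A valid solver therefore never returns. The final objective is 1-strongly convex, and rescaling places the problem in $\mathcal P_{\mu_0}(\Delta)$ with $N_\delta=\infty$. ∎

### C.5. Proof of Proposition 5.4

The argument is a change of measure, in the spirit of Bahadur & Savage (1956). Let $X$ be the output, and let $w=\ell a/(1+\ell)$ be the exact solution. Since $e_i^t=(1+\ell)(X-w)$ and $d_i^t=X$, the criterion implies $\|X-w\|_{L^2}\le\sigma\|X\|_{L^2}$. Hence

$$\frac{|w|}{1+\sigma}\le\|X\|_{L^2}\le\frac{|w|}{1-\sigma}.\tag{18}$$

Apply the lower bound at $a=1$. There are $k\in\mathbb N$ and $r>0$ such that the event

$$\mathcal A=\{\text{the solver stops within }k\text{ queries and }|X|>r\}$$

has positive probability.

After subtracting the known term $\ell x$, the oracle answers are independent $N(-\ell a,1)$ variables. The event $\mathcal A$ depends only on the first $k$ of them and on the solver's own randomness. So $\mathbb P_a(\mathcal A)$ is positive and continuous for all $a\in\mathbb R$.

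It follows that $\liminf_{a\to0}\mathbb E_aX^2\ge r^2\,\mathbb P_0(\mathcal A)>0$. This contradicts the upper bound in (18). ∎
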